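# Vicious Random Walkers and the Pivots of Real Symmetric Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The endpoints of $N$ lock step vicious walkers, started from adjacent sites and run for $M$ steps, form a lattice analogue of the Gaussian orthogonal ensemble (GOE). We ask whether a random matrix produces this law at finite $M$ and $N$. We show that it is exactly the law of the positions of the positive pivots of an explicit real symmetric random matrix of size $M+N$. The complex version of the same matrix gives the walkers that return to their starting points. The method also shows that the signs of the leading principal minors of a GOE matrix, shifted by a fixed multiple of the identity, obey Wick's theorem, so that its positive pivots form a Pfaffian point process. In the bulk this process has the same local limit as the walker endpoints, when $N$ is even and $M$, $N$ grow proportionally.

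## 1 Introduction

Fisher's vicious walkers [1] are among the simplest lattice models with random matrix statistics. In the lock step model $N$ walkers start from $0,2,\dots,2N-2$, and each moves by $\pm1$ at each of $M$ steps. All histories without a collision are equally likely. Let $X_1<\dots<X_N$ be the final positions and put
$$x_j=\frac{X_j-N+1}{2},\qquad L=M+N-1,$$
so that $x_j\in\{-L/2,\dots,L/2\}$. Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$. The law of the $x_j$ is proportional to the case $\beta=1$ of
$$P_\beta(x_1,\dots,x_N)=|\Delta(x)|^\beta\prod_{j=1}^N w(x_j)^{\beta/2},\qquad w(x)=\Big[\big(\tfrac L2+x\big)!\,\big(\tfrac L2-x\big)!\Big]^{-2}.\tag{1.1}$$
If the walkers must be back at their starting points after $2M$ steps, their positions at time $M$ follow $P_2$ [2, 3, 4].

Nagao and Forrester [4] computed the correlation functions of $P_1$ in terms of Hahn polynomials, and viewed $P_1$ as a discretization of the GOE. In their work, as in that of Katori and Tanemura [5], a matrix appears only in the limit $M\to\infty$. Our purpose is to find a matrix behind the discrete law itself.

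A self-adjoint matrix $A$ carries a natural lattice configuration. Let $A_k$ be its upper left $k\times k$ block, with $\det A_0=1$. The $k$-th *pivot* is $\det A_k/\det A_{k-1}$. By the law of inertia, the number of positive pivots among the first $k$ equals the number of positive eigenvalues of $A_k$. We regard the rows as sites and the positive pivots as particles, and obtain three results.

**Result I.** *Let $M,N\ge1$ and $n=M+N$, and take real ($\beta=1$) or complex ($\beta=2$) matrices. Let $T$ be uniformly distributed over the self-adjoint $M\times M$ matrices with $0<T<I$. Let $U$ consist of the first $M$ rows of an independent Haar distributed orthogonal or unitary $n\times n$ matrix. Then*
$$A=I_n-U^*T^{-1}U\tag{1.2}$$
*has almost surely exactly $N$ positive pivots. If they occur in the rows $k_1<\dots<k_N$, the law of the points $x_j=k_j-1-L/2$ is proportional to $P_\beta$.*

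Next let $H$ be an infinite GOE matrix: real symmetric, with independent centred Gaussian entries of variance $2$ on the diagonal and $1$ above it. For real $y$ put
$$\sigma_k=\sigma_k(y)=\operatorname{sgn}\det(y-H_k),\qquad G_{jk}=\mathbb E\,\sigma_j\sigma_k .$$

**Result II.** *For every fixed $y$ and all $0\le i_1\le\dots\le i_{2r}$,*
$$\mathbb E\,\sigma_{i_1}\cdots\sigma_{i_{2r}}=\operatorname{Pf}\mathcal G,\tag{1.3}$$
*where $\mathcal G$ is antisymmetric with $\mathcal G_{ab}=G_{i_ai_b}$ for $a<b$. The $G_{jk}$ are given in terms of Hermite functions by (4.5), (4.7) and (4.8).*

The $k$-th pivot of $H-y$ is positive exactly when $\sigma_{k-1}\sigma_k=-1$. Expanding $\prod_a(1-\sigma_{k_a-1}\sigma_{k_a})/2$, we get for $k_1<\dots<k_r$
$$\mathbb P(\text{the pivots }k_1,\dots,k_r\text{ of }H-y\text{ are positive})=2^{-r}\operatorname{Pf}(J-\mathcal G).\tag{1.4}$$
Here $(i_1,\dots,i_{2r})=(k_1-1,k_1,\dots,k_r-1,k_r)$, and $J$ is the direct sum of $r$ blocks $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

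**Result III.** *Fix $0<\rho<1$ and consider the following two random subsets of $\mathbb Z$.*

*(a) The positions of the positive pivots of $H-y$, measured from row $j$, where $j\to\infty$ and $y/(2\sqrt j)\to\cos\pi\rho$.*

*(b) The points of $P_1$, measured from a site $x$, where $N$ is even, $L\to\infty$, $N/L\to\alpha\in(0,1)$, $x/L\to\xi$ and $\cos(\pi\rho/2)=(1-\alpha)/\sqrt{1-4\xi^2}$.*

*Their finite dimensional distributions have the same limit. Its correlation functions are the right side of (1.4), with $G_{ii'}$ replaced by $G(i'-i)$, where*
$$G(d)=1-\frac2\pi\int_0^{\pi\rho}\frac{\sin d\theta}{\sin\theta}\,d\theta .\tag{1.5}$$

For example, two consecutive pivots far down the diagonal of $H$ are both positive with probability tending to $\frac12-\frac1\pi$.

Several earlier results are related. Total numbers of walker configurations can be written as matrix averages [6]. For $\beta=2$, Borodin and Olshanski [7, Theorem 3.7] identified the gap probability of a continuous ensemble of size $k$ with the probability that a discrete ensemble avoids its first $k$ sites. This concerns one $k$ at a time, whereas the pivots involve all leading blocks jointly. For complex matrices the eigenvalues of the nested blocks have determinantal densities [8, 9], and the case $\beta=2$ of Result I follows quickly from this known structure. The main point here is the real case. Global and local limits of nested real blocks are known [10, 11], and the cones of matrices with prescribed pivot signs are studied in [12], but we know of no earlier determinant or Pfaffian formula for the joint law of these signs.

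In §2 we show that the pivots of a real Jacobi matrix evolve like free fermions when a multiple of the identity is subtracted. We derive a closed linear equation and appeal to uniqueness, a strategy used by Tribe and Zaboronski [13] for annihilating particles. Result I is proved in §3, Result II in §4 and Result III in §5.

## 2 Pivots of the Jacobi Ensemble

Fix integers $\nu\ge M\ge1$. Let $z_1,z_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^M$, and put $Z_k=(z_1,\dots,z_k)$ and $W_k=Z_kZ_k^T$. Let $Y=\tilde Z\tilde Z^T$, where $\tilde Z$ is an independent $M\times\nu$ standard Gaussian matrix. We study
$$F=\big[z_j^TY^{-1}z_l\big]_{j,l\ge1}.\tag{2.1}$$

For $y>0$ let $m_k(y)$ be the number of eigenvalues of $F_k$ greater than $y$. It is also the number of positive eigenvalues of $W_k-yY$. As $k$ grows, $m_k(y)$ rises from $0$ to $M$ by unit steps, and the steps occur at the positive pivots $k_1<\dots<k_M$ of $F-y$. We denote their law by $p(k_1,\dots,k_M)$.

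Almost surely the nonzero eigenvalues of all the $F_k$ are simple, and no two blocks share one. Throughout we write
$$\gamma_k=\Gamma\big(\tfrac{k+1}2\big)\big/\Gamma\big(\tfrac k2\big).$$
This sequence is increasing, and $\gamma_k\gamma_{k+1}=k/2$.

### 2.1 Rotation of Two Coordinates

Fix $k\ge1$. For a nonzero eigenvalue $\lambda$ of $F_k$ with unit eigenvector $v$, put
$$\omega(\lambda)=\Big|v_k\sum_{l\le k}F_{k+1,l}\,v_l\Big| .$$
Let $\Psi(y)\ge0$ be a measurable function of $y$ and of the counts $m_j(y)$ with $j\ne k$.

Rotate the pair $(z_k,z_{k+1})$, so that $z_k$ becomes $z_k\cos\theta+z_{k+1}\sin\theta$. This preserves the law of $F$. It fixes every $W_j$ with $j\ne k$, and hence fixes the function $\Psi$. The ordered eigenvalues $\lambda_i(\theta)$ of $F_k$ are Lipschitz in $\theta$. First order perturbation theory gives $|\lambda_i'(\theta)|=2\omega(\lambda_i(\theta))$ for almost every $\theta$, with $\omega$ computed from the rotated matrix. Changing variables,
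$$\int_0^\pi\sum_i2\,\omega(\lambda_i(\theta))\,\Psi(\lambda_i(\theta))\,d\theta=\int_0^\infty\Psi(y)\,\#\{(i,\theta):\lambda_i(\theta)=y,\ 0\le\theta<\pi\}\,dy .$$

Suppose $y$ is not an eigenvalue of $F_{k-1}$ or $F_{k+1}$. Consider the $2\times2$ Schur complement of $F_{k-1}-y$ in $F_{k+1}-y$. Then $y$ is an eigenvalue of the rotated $F_k$, necessarily simple, exactly when the quadratic form of this complement vanishes at $(\cos\theta,\sin\theta)$. There are two such angles if the form is indefinite, that is, if $m_{k+1}(y)-m_{k-1}(y)=1$. Otherwise there are none. Taking expectations, we obtain a formula of Rice type,
$$\pi\,\mathbb E\sum_\lambda\omega(\lambda)\Psi(\lambda)=\int_0^\infty\mathbb E\big[\Psi(y)\,\mathbf 1\{m_{k+1}(y)-m_{k-1}(y)=1\}\big]dy .\tag{2.2}$$

### 2.2 Conditional Independence

We now remove $\omega$ from (2.2). Fix $i\le\min(k,M)$, and let $\lambda$ be the $i$-th largest eigenvalue of $F_k$. The matrix $X=W_k-\lambda Y$ has a one dimensional kernel, spanned by a unit vector $u$, and we can take $v=Z_k^Tu/|Z_k^Tu|$. Define $\eta>0$ by $\eta^2=u^T(W_k+Y)u$. Since $Y^{-1}W_ku=\lambda u$ and $|Z_k^Tu|^2=\eta^2\lambda/(1+\lambda)$,
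$$\omega(\lambda)=\sqrt{\lambda(1+\lambda)}\;\frac{|v_k|\,|z_{k+1}\cdot u|}{\eta}.\tag{2.3}$$
We examine the three random factors in turn.

**(i) The factor $|v_k|$.** Condition on $W_k$, $Y$ and $z_{k+1},z_{k+2},\dots$. Then $F_k-\lambda$ is distributed as $O^T\operatorname{diag}(D,0)\,O$, where $O$ is Haar distributed in $O(k)$ and the diagonal matrix $D$ is determined by the spectrum of $F_k$. The last row of $O$ is $v$, so $\mathbb E|v_k|=1/(\sqrt\pi\gamma_k)$.

Given $v$, the other rows form $O'B$. Here $O'$ is Haar distributed in $O(k-1)$, and the rows of $B$ are any orthonormal basis of $v^\perp$. Choose $B$ upper triangular. Its diagonal entries are nonzero, because their product is $\pm v_k$. Hence $F_j-\lambda$ is congruent to $(O'^TDO')_j$ for every $j<k$. The counts $m_j(\lambda)$, $j<k$, are therefore independent of $v$, and their conditional law depends only on the spectrum of $F_k$.

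**(ii) The factor $|z_{k+1}\cdot u|$.** Condition on $W_k$ and $Y$, and write $z_{k+l}=a_lu+z_l'$ with $z_l'\perp u$. Choose orthonormal vectors $e^{(1)},e^{(2)},\dots$, depending only on the $a_l$, such that $e^{(1)},\dots,e^{(j-1)}$ span the orthogonal complement of $(a_1,\dots,a_j)$ in $\mathbb R^j$ for every $j$. The vectors $\hat z_l=\sum_te^{(l)}_tz_t'$ are then independent standard Gaussians in $u^\perp$, independent of the $a_l$.

The $(u,u)$ entry of $W_{k+j}-\lambda Y$ is $a_1^2+\dots+a_j^2>0$, and its Schur complement is
$$X|_{u^\perp}+\sum_{l<j}\hat z_l\hat z_l^T .$$
So the counts $m_j(\lambda)$, $j>k$, are independent of $a_1=z_{k+1}\cdot u$, and their conditional law depends only on $X$. Also $\mathbb E|a_1|=\sqrt{2/\pi}$.

**(iii) The factor $1/\eta$.** Condition on the row space of the $M\times(k+\nu)$ matrix $(Z_k\ \tilde Z)$, which determines $F_k$. Choose an orthonormal basis of this space, forming the rows of $(E\ \tilde E)$, such that $\Theta=EE^T$ is diagonal with first entry $\lambda/(1+\lambda)$. Write $(Z_k\ \tilde Z)=V(E\ \tilde E)$. By the linear Blaschke–Petkantschin formula [14, Theorem 7.2.1], the $M\times M$ matrix $V$ has conditional density proportional to
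$$|\det V|^{k+\nu-M}e^{-\operatorname{tr}VV^T/2}.$$

Now $X=V\big(\Theta-\lambda(I-\Theta)\big)V^T$ does not involve the first column of $V$, and $u$ is orthogonal to the other columns. Thus $\eta=|V^Tu|$ is the distance from the first column to the span of the others. It follows that $\eta$ is independent of $(F_k,X)$, with density proportional to $\eta^{k+\nu-M}e^{-\eta^2/2}$. In particular $\mathbb E\,\eta^{-1}=1/(\sqrt2\gamma_{k+\nu-M})$.

Together, (i)–(iii) show that, given $X$ and the spectrum of $F_k$, the three factors and the two families of counts are mutually independent. We may therefore replace $\omega(\lambda)$ in (2.2) by $\sqrt{\lambda(1+\lambda)}/(\pi\gamma_k\gamma_{k+\nu-M})$. Absorbing the square root into $\Psi$, we arrive at
$$\mathbb E\sum_\lambda\Psi(\lambda)=\gamma_k\gamma_{k+\nu-M}\int_0^\infty\mathbb E\big[\Psi(y)\,\mathbf 1\{m_{k+1}(y)-m_{k-1}(y)=1\}\big]\frac{dy}{\sqrt{y(1+y)}} .\tag{2.4}$$

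### 2.3 Evolution Equation

Put $y=\sinh^2s$, so that $dy/\sqrt{y(1+y)}=2\,ds$. Let $b_k=2\gamma_k\gamma_{k+\nu-M}$ and $b_0=0$.

When $y$ increases through an eigenvalue of $F_k$, only $m_k$ changes, and a positive pivot moves from $k$ to $k+1$. Let $\mathcal K\to\mathcal K'$ be such a move. The two configurations have the same $m_j$ for $j\ne k$, and no other configuration has these values. Take for $\Psi$ the indicator of these values and of an interval of $y$. By (2.4), the expected number of moves $\mathcal K\to\mathcal K'$ in that interval is
$$b_k\int\big[p(\mathcal K)+p(\mathcal K')\big]ds .$$

Extend $p$ to an antisymmetric function of $M$ positive integers. Adding the gains and losses of each configuration gives
$$\frac{\partial p}{\partial s}=\sum_j\mathcal L_jp,\qquad(\mathcal Lf)(k)=b_{k-1}\big[f(k-1)+f(k)\big]-b_k\big[f(k)+f(k+1)\big],\tag{2.5}$$
where $\mathcal L_j$ acts on $k_j$. No exclusion rule is needed here. If $k$ and $k+1$ are both occupied, the two superfluous terms are $-b_k(p+0)$ and $b_k(0+p)$, which cancel. Since $F_M$ is positive definite, the initial value at $s=0$ is $\det[\delta_{i,k_j}]_{i,j=1}^M$.

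Call a function of $(s;k_1,\dots,k_m)$ *rapidly decreasing* if it is $O(e^{-c\sum k_j})$ for some $c>0$, uniformly on each bounded range of $s$. The function $p$ is rapidly decreasing. Indeed, $k_M>K$ forces either $y\operatorname{tr}Y\ge K/2$ or an eigenvalue of $W_K$ below $K/2$, and both events have exponentially small probability in $K$.

Let $Q$ be a rapidly decreasing solution of (2.5) in any number of variables. The off-diagonal part of $\mathcal L$ is antisymmetric, and $b_k$ is increasing and $O(k)$. Hence
$$\frac d{ds}\sum Q^2=2\sum Q^2\sum_j(b_{k_j-1}-b_{k_j})\le0,\tag{2.6}$$
so such a solution is determined by its initial value.

We apply this to the Plücker expression
$$Q=\sum_{i=0}^M(-1)^i\,p(k_1,\dots,k_{M-1},l_i)\,p(l_0,\dots,\widehat{l_i},\dots,l_M),$$
where the hat denotes omission. It solves (2.5) in $2M$ variables. It vanishes at $s=0$, where $p$ is a determinant, and hence for all $s$. Thus $p$ satisfies the Plücker relations, and for each $y>0$
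$$p(k_1,\dots,k_M)=\det\big[f_i(k_j)\big]_{i,j=1}^M .\tag{2.7}$$
Up to constants, the $f_i$ are obtained by fixing all but one argument of $p$ at a point where $p\ne0$. In particular they are summable.

## 3 Matrix Model for the Walkers

Let $U_k$ consist of the first $k$ columns of $U$. The number of negative eigenvalues of $A_k=I_k-U_k^*T^{-1}U_k$ equals the number of positive eigenvalues of
$$U_kU_k^*-T .\tag{3.1}$$
This matrix is almost surely nonsingular, and it is positive definite at $k=n$. So $A$ has $M$ negative pivots $l_1<\dots<l_M$ and $N$ positive pivots $k_1<\dots<k_N$. For complementary subsets of $\{1,\dots,n\}$,
$$\Delta(l)=\Delta(1,\dots,n)\,\frac{\Delta(k)}{\prod_j(k_j-1)!\,(n-k_j)!},$$
and $(k_j-1)!\,(n-k_j)!=w(x_j)^{-1/2}$. Result I is therefore equivalent to
$$\mathbb P(l_1,\dots,l_M)\propto\Delta(l)^\beta,\qquad1\le l_1<\dots<l_M\le n .\tag{3.2}$$

### 3.1 The Case $\beta=1$

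Take $\nu=M+1$ in §2, so that $b_k=k$. On generating functions $\sum_kf(k)\zeta^{k-1}$ the operator $\mathcal L$ acts as $(\zeta^2-1)\partial_\zeta+\zeta-1$. Put $q=\tanh s$ and
$$g=\frac{1-q}{1-q\zeta},\qquad\mu=\frac{\zeta-q}{1-q\zeta}.$$
Direct differentiation gives
$$\partial_s\mu=(\zeta^2-1)\,\partial_\zeta\mu,\qquad\partial_sg=(\zeta^2-1)\,\partial_\zeta g+(\zeta-1)g .$$

Define $f_i$ by $\sum_kf_i(k)\zeta^{k-1}=g\mu^{i-1}$. Then $f_i$ is rapidly decreasing, solves $\partial_sf_i=\mathcal Lf_i$, and equals $\delta_{ik}$ at $s=0$. By (2.6), formula (2.7) holds with these functions. Partial fractions show that $f_i(k)$ is $q^k$ times a polynomial of degree $i-1$. Hence the positive pivots of $F-y$ have the law
$$p(l_1,\dots,l_M)=c(q)\,q^{l_1+\dots+l_M}\Delta(l),\qquad q^2=\frac y{1+y}.\tag{3.3}$$

Now condition on $l_M\le n$, which means $W_n>yY$, and set
$$U=W_n^{-1/2}Z_n,\qquad T=y\,W_n^{-1/2}YW_n^{-1/2}.$$
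Then $W_k-yY$ is congruent to (3.1). The matrix $U$ has the law required in Result I, and it is independent of $(W_n,Y)$.

Because $\nu=M+1$, the density of $Y$ on the positive definite cone is proportional to $e^{-\operatorname{tr}Y/2}$. The change from $Y$ to $T$ has Jacobian proportional to $(\det W_n)^{(M+1)/2}$. Combining this with the Wishart density of $W_n$, we find that the conditional density of $T$ on $0<T<I$ is proportional to
$$\int_{W>0}(\det W)^{n/2}e^{-\operatorname{tr}W(I+T/y)/2}\,dW\;\propto\;\det(I+T/y)^{-(n+M+1)/2}.\tag{3.4}$$
As $y\to\infty$, the right side tends uniformly to $1$, and $q\to1$. This proves (3.2) for $\beta=1$.

At finite $y$ the argument gives a little more. If $T$ has the density (3.4), the positive pivots of (1.2) are distributed as the endpoints of walkers whose steps to the right carry the weight $1/q$.

### 3.2 The Case $\beta=2$

Let the $z_k$ be standard complex Gaussian vectors, and put $X^{(k)}=X^{(0)}+W_k$ with $W_k=Z_kZ_k^*$. Give $X^{(0)}$ Lebesgue measure on the Hermitian matrices, restrict to the event $X^{(0)}<0<X^{(n)}$, and normalize. The total mass is finite, being proportional to $\mathbb E(\det W_n)^M$. Then $U=W_n^{-1/2}Z_n$ and $T=-W_n^{-1/2}X^{(0)}W_n^{-1/2}$ have the joint law in Result I, and $X^{(k)}$ is congruent to (3.1).

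We use the following known fact [9]. If a Hermitian $X$ has eigenvalues $\lambda_1>\dots>\lambda_M$ and $z$ is a standard complex Gaussian vector, the eigenvalues of $X+zz^*$ have density
$$\frac{|\Delta(\lambda')|}{|\Delta(\lambda)|}\,e^{-\sum_i(\lambda_i'-\lambda_i)}\quad\text{on}\quad\lambda_1'>\lambda_1>\lambda_2'>\dots>\lambda_M'>\lambda_M .$$
The spectrum $\lambda^{(0)}$ of $X^{(0)}$ carries the weight $\Delta(\lambda^{(0)})^2$. So on the interlacing region the spectra $\lambda^{(0)},\dots,\lambda^{(n)}$ have joint density proportional to
$$|\Delta(\lambda^{(0)})|\,e^{-\sum_i|\lambda_i^{(0)}|}\;|\Delta(\lambda^{(n)})|\,e^{-\sum_i\lambda_i^{(n)}} .$$

Prescribing $l$ means that $\lambda_i^{(k)}>0$ exactly when $k\ge l_i$. The interlacing inequalities between variables of opposite signs then hold automatically. Hence the integral factorizes into a positive part and a negative part.

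For fixed $\lambda^{(k)}$, the positive variables of the earlier levels fill the volume
$$\det\left[\frac{(\lambda_j^{(k)})^{k-l_i}}{(k-l_i)!}\right]_{i,j:\ l_i,l_j\le k}.$$
This follows by induction on $k$. One integrates each column between the adjacent variables of the next level, with lower limit $0$ in the last column if no new positive variable appears. By Andréief's identity the positive part equals
$$\left|\det\left[\frac{(n-l_i+j-1)!}{(n-l_i)!}\right]_{i,j=1}^M\right|=\Delta(l).$$
The symmetry $k\mapsto n-k$, $\lambda\mapsto-\lambda$ shows that the negative part is also $\Delta(l)$. This completes the proof of Result I.

## 4 Correlation Functions

### 4.1 Pfaffian Formula

Consider any random set $k_1<\dots<k_M$ of integers whose law has the form (2.7), with $M$ even and the $f_i$ summable. For non-integer $t$ put $\sigma(t)=\prod_j\operatorname{sgn}(k_j-t)$. Following de Bruijn [15], we use the identity
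$$\prod_{a<b}\operatorname{sgn}(\xi_b-\xi_a)=\operatorname{Pf}\big[\operatorname{sgn}(\xi_b-\xi_a)\big]$$
for the list $\xi=(t_1,\dots,t_{2r},k_1,\dots,k_M)$, where $t_1<\dots<t_{2r}$.

Multiply by $\prod_jf_j(k_j)$ and sum over all integers $k_j$. Each term of the Pfaffian contains each $k_j$ once, so the sums can be taken inside:
$$\mathbb E\prod_a\sigma(t_a)=\operatorname{Pf}\begin{pmatrix}\operatorname{sgn}(t_b-t_a)&\varphi_j(t_a)\\-\varphi_i(t_b)&\Omega_{ij}\end{pmatrix}.$$
Here
$$\varphi_j(t)=\sum_k\operatorname{sgn}(k-t)f_j(k),\qquad\Omega_{ij}=\sum_{k,l}\operatorname{sgn}(l-k)f_i(k)f_j(l).$$
The case $r=0$ gives $\operatorname{Pf}\Omega=1$. Taking the Schur complement of $\Omega$, we find
$$\mathbb E\,\sigma(t)\sigma(t')=1+\varphi(t)^T\Omega^{-1}\varphi(t')\qquad(t<t')\tag{4.1}$$
and
$$\mathbb E\prod_{a=1}^{2r}\sigma(t_a)=\operatorname{Pf}\big[\mathbb E\,\sigma(t_a)\sigma(t_b)\big]_{a<b}.\tag{4.2}$$

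For the matrix $F$ of §2 we have $\sigma(t)=\operatorname{sgn}\det(y-F_k)$ when $k<t<k+1$. Thus (1.3) holds for $F$ whenever $M$ is even and $y>0$.

For fixed $K$, the matrix $(\nu F_K-M)/\sqrt M$ converges in law to $H_K$ if first $\nu\to\infty$ and then $M\to\infty$. This is the law of large numbers for $Y$, followed by the central limit theorem for $Z_K^TZ_K$. The limiting minors are almost surely nonzero, so their signs also converge in law. This proves (1.3).

### 4.2 Two Point Function

Let $\mathrm{He}_l$ be the monic Hermite polynomials for the weight $e^{-x^2/2}$, and put
$$\psi_l(x)=\frac{\mathrm{He}_l(x)\,e^{-x^2/4}}{(\sqrt{2\pi}\,l!)^{1/2}},\qquad\chi_k(x)=\det(x-H_k),\qquad\kappa_k=\frac{2^{-(k+1)/2}}{\Gamma(k/2)}.$$
The GOE eigenvalue density and its normalization [16] give
$$\mathbb E\sum_{\lambda\in\operatorname{spec}H_k}\Psi(\lambda;\text{other eigenvalues})=\kappa_k\int e^{-x^2/4}\,\mathbb E\big[|\chi_{k-1}(x)|\,\Psi(x;\operatorname{spec}H_{k-1})\big]dx .\tag{4.3}$$
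Expansion along the last row and column gives
$$\mathbb E\big[\chi_{k+1}(x)\mid H_k\big]=(x-\partial_x)\chi_k(x).\tag{4.4}$$
Since $(x-\partial_x)\mathrm{He}_l=\mathrm{He}_{l+1}$, we have $\mathbb E\chi_k=\mathrm{He}_k$. Summing the jumps of $\sigma_k(x)$ over $x>y$ by means of (4.3), we obtain for $k\geq1$
$$\tau_k(y):=G_{0k}=1-2\kappa_k\int_y^\infty\mathrm{He}_{k-1}(x)\,e^{-x^2/4}dx .\tag{4.5}$$

We next compute $\mathbb E\,\chi_j(x)\sigma_j(y)$. The outcome is a form of the known formula for the GOE kernel [17], and we include a short derivation. For $l<j$ we claim that
$$\mathbb E\int\psi_l'(x)\operatorname{sgn}(x-y)\,\sigma_{j+1}(x)\sigma_{j+1}(y)\,dx=0 .$$
In terms of the eigenvalues, the integrand is a constant times
$$\psi_l'(x)\,\Delta(\lambda)\prod_ie^{-\lambda_i^2/4}\cdot\operatorname{sgn}\Delta(\lambda_1,\dots,\lambda_{j+1},y,x).$$
The last factor is antisymmetric in $(\lambda_1,\dots,\lambda_{j+1},x)$. Antisymmetrizing the rest gives a determinant of $j+2$ functions, each equal to $e^{-x^2/4}$ times a polynomial of degree at most $j$. This determinant vanishes, which proves the claim.

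Now integrate by parts in $x$. The step function jumps by $2$ at $x=y$, and by $-2\prod_{a\ne i}\operatorname{sgn}(\lambda_i-\lambda_a)\operatorname{sgn}(y-\lambda_a)$ at $x=\lambda_i$. So (4.3) yields
$$\psi_l(y)=\kappa_{j+1}\int\psi_l(x)\,e^{-x^2/4}\,\mathbb E\big[\chi_j(x)\sigma_j(y)\big]dx,\qquad l<j .$$
The expectation is a polynomial of degree at most $j$ in $x$, and its coefficient of $x^j$ is $\tau_j(y)$. Therefore
$$\mathbb E\,\chi_j(x)\sigma_j(y)=\tau_j(y)\mathrm{He}_j(x)+\frac{e^{-y^2/4}}{\sqrt{2\pi}\,\kappa_{j+1}}\sum_{l<j}\frac{\mathrm{He}_l(x)\mathrm{He}_l(y)}{l!}.\tag{4.6}$$

Setting $x=y$ and using (4.3), we see that $H_{j+1}$ has eigenvalue density $\sum_{l<j}\psi_l^2+\frac12\tau_j\tau_{j+1}'$. The probability that the pivot $j+1$ is positive is the difference between the mean numbers of eigenvalues of $H_{j+1}$ and $H_j$ above $y$. Hence, for $j\ge1$,
$$G_{jj}=1,\qquad G_{j,j+1}=1-\int_y^\infty\big(2\psi_{j-1}^2+\tau_j\tau_{j+1}'-\tau_{j-1}\tau_j'\big)dx .\tag{4.7}$$

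For the remaining entries we need the GOE version of (2.4). The proof of (2.2) applies to $H$, with $y$ ranging over $\mathbb R$, if we conjugate by a rotation of the coordinates $k$ and $k+1$. Now $\omega=|v_k|\,|a_1|$, where the $a_l=\sum_{t\le k}H_{k+l,t}v_t$ are independent standard Gaussians. Step (i) of §2.2 is unchanged, and step (iii) is not needed.

Step (ii) is modified as follows. For the form $H_{k+j}-\lambda$, the vector $v$ pairs to zero with $\mathbb R^k$, and pairs with the $j$ new coordinates through $(a_1,\dots,a_j)$. So the form has one more positive eigenvalue than its restriction to $v^\perp\oplus(a_1,\dots,a_j)^\perp$. In the basis $e^{(l)}$ of step (ii), these restrictions are jointly independent of the $a_l$. The conditional mean of $\omega$ is thus $\sqrt2/(\pi\gamma_k)$, and
$$\mathbb E\sum_{\lambda\in\operatorname{spec}H_k}\Psi(\lambda)=\frac{\gamma_k}{\sqrt2}\int\mathbb E\big[\Psi(y)\,\mathbf 1\{\sigma_{k-1}(y)\ne\sigma_{k+1}(y)\}\big]dy .$$

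By linearity we may take for $\Psi$ a test function times $\sigma_j\sigma_{k-1}$, with $1\le j<k$. On the right, $\sigma_{k-1}\mathbf 1\{\sigma_{k-1}\ne\sigma_{k+1}\}=(\sigma_{k-1}-\sigma_{k+1})/2$. On the left, step (i) shows that the signs are distributed as those of a Haar rotated matrix having the other $k-1$ eigenvalues, so (4.3) applies. The resulting densities are continuous in $y$, and $2\sqrt2\,\kappa_k/\gamma_k=4\kappa_{k+1}$. Hence
$$G_{j,k-1}-G_{j,k+1}=4\kappa_{k+1}\,e^{-y^2/4}\,\mathbb E\,\chi_{k-1}(y)\sigma_j(y).$$

By (4.4), the last expectation is obtained by applying $(x-\partial_x)^{k-1-j}$ to (4.6) and setting $x=y$. Repeated integration by parts gives
$$e^{-y^2/2}\sum_{l<j}\frac{\mathrm{He}_{l+k-1-j}(y)\mathrm{He}_l(y)}{l!}=\frac1{(j-1)!}\int_y^\infty\mathrm{He}_{j-1}\mathrm{He}_{k-1}\,e^{-x^2/2}dx .$$
The duplication formula gives $\sqrt{2\pi}\,(k-1)!\,\kappa_{k+1}^2=1/(4\sqrt2\gamma_k)$. We arrive at
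$$G_{j,k-1}-G_{j,k+1}=4\sqrt{\frac{\gamma_j}{\gamma_k}}\int_y^\infty\psi_{j-1}\psi_{k-1}\,dx+\frac{2^{3/4}}{\sqrt{\gamma_k}}\,\tau_j(y)\,\psi_{k-1}(y),\qquad1\le j<k .\tag{4.8}$$

Equations (4.5), (4.7) and (4.8) determine every $G_{jk}$, which completes the proof of Result II. The integral in (4.8) is the discrete Hermite kernel of [7]. So (4.8) is a $\beta=2$ kernel plus a term of rank one, just like the kernel (5.4) found in [4] for the walkers.

## 5 Bulk Limit

Formula (4.2) applies to $P_1$ when $N$ is even, since $P_1=\det[\sqrt{w(x_j)}\,x_j^{i-1}]$ for ordered $x_j$. To prove Result III it is therefore enough to show that both two point functions converge to (1.5). We note that
$$G(d-1)-G(d+1)=4\,\mathcal S(d),\qquad\mathcal S(d)=\frac1\pi\int_0^{\pi\rho}\cos d\theta\,d\theta,\tag{5.1}$$
and that $G(d)\to0$ as $d\to\infty$, by Dirichlet's integral. The two $\beta=2$ kernels are treated by the difference operator method of Borodin and Olshanski [7, 18].

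### 5.1 The Gaussian Ensemble

Fix integers $a$ and $b$. Recall that $x\psi_l=\sqrt{l+1}\,\psi_{l+1}+\sqrt l\,\psi_{l-1}$. Hence the moments of $x/(2\sqrt j)$ under $(\psi_{j+a}\pm\psi_{j+b})^2dx$ converge to those of $\cos\theta$ under $|e^{ia\theta}\pm e^{ib\theta}|^2d\theta/2\pi$. The limit law has compact support and no atoms, so
$$\int_y^\infty\psi_{j+a}\psi_{j+b}\,dx\to\mathcal S(b-a).\tag{5.2}$$

The last term of (4.8) tends to zero, because $|\tau_j|\le1$, the Hermite functions are uniformly bounded, and $\gamma_k\sim\sqrt{k/2}$. Since $G_{jj}=1=G(0)$, equations (4.8), (5.1) and (5.2) give $G_{j,j+d}\to G(d)$ for every even $d$.

Suppose that $G_{j,j+1}\to G(1)+\delta$ along a subsequence. The same equations give $G_{j,j+d}\to G(d)+\delta$ for every odd $d$. By the Cauchy–Schwarz inequality,
$$\Big(\frac1m\sum_{a=1}^mG_{j,j+2a-1}\Big)^2\le\frac1{m^2}\sum_{a,b=1}^mG_{j+2a-1,\,j+2b-1}.$$
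Only even distances occur on the right. Letting $j\to\infty$ and then $m\to\infty$, we find $\delta=0$. This settles case (a).

### 5.2 The Walkers

We first recall the formulas we need from [4]. Let $C_n$ be the monic orthogonal polynomials for $w$, with squared norms $h_n$. Put
$$\phi_n=\sqrt{w/h_n}\,C_n,\qquad K_N(x,x')=\sum_{n<N}\phi_n(x)\phi_n(x').$$
Let $\epsilon=\frac12\operatorname{sgn}$. Let $R_n$ be the monic skew orthogonal polynomials for the form $\sum_{x,x'}\epsilon(x'-x)\sqrt{w(x)w(x')}f(x)g(x')$, and let $r_m$ be the pairing of $R_{2m}$ with $R_{2m+1}$. Define $\Phi_n(t)=\sum_z\epsilon(t-z)\sqrt{w(z)}R_n(z)$ and
$$S(t,x')=\sqrt{w(x')}\sum_{m<N/2}\frac{\Phi_{2m}(t)R_{2m+1}(x')-\Phi_{2m+1}(t)R_{2m}(x')}{r_m}.\tag{5.3}$$
It is shown in [4] that $R_{2m}=C_{2m}$ and $r_m=\frac14(L-2m)h_{2m}$, and that at lattice sites
$$S(x,x')=K_{N-1}(x,x')+\frac{\sqrt{h_{N-1}}}{r_{N/2-1}}\,\Phi_{N-2}(x)\,\phi_{N-1}(x').\tag{5.4}$$
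The evaluations there of $h_n$ and of $s_n=\sum_z\sqrt{w(z)}R_n(z)$ give
$$\frac{h_n}{h_{n-1}}=\frac{n(2L-n+2)(L-n+1)^2}{4(2L-2n+3)(2L-2n+1)},\qquad\frac{s_n^2}{h_n}=\frac{2L-2n+1}{2L-n+1}\,\frac{u_n}{u_{2L-n}},\tag{5.5}$$
where $n$ is even in the second formula and $u_n=2^{-n}\binom n{n/2}$.

The limit of the first term of (5.4) is known [18], and we recall the argument. By the Hahn difference equation [19], $\phi_n$ is an eigenvector, with eigenvalue $-n(2L+1-n)$, of a symmetric tridiagonal matrix. Its diagonal entries are $-(\frac L2-x)^2-(\frac L2+x)^2$, and its $(x,x+1)$ entries are $(\frac L2-x)(\frac L2+x+1)$. After division by $L^2$, its limiting symbol near $x=\xi L$ is
$$\tfrac12\big[(1-4\xi^2)\cos\theta-1-4\xi^2\big].$$
This exceeds $-\alpha(2-\alpha)$ exactly when $|\theta|<\pi\rho$. The moment argument for (5.2) then shows that both $K_N(x+a,x+b)$ and $K_{N-1}(x+a,x+b)$ tend to $\mathcal S(b-a)$. In particular $\phi_{N-1}(x+b)\to0$.

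To bound the second term we use the Heine formula for skew orthogonal polynomials [20]. It states that $R_{N-2}(z)$ is the mean of $\prod_{j\le N-2}(z-x_j)$ under the weight $|\Delta|\prod\sqrt w$ on $N-2$ points. Inserting $z$ among the ordered $x_j$, we get, with a constant $c>0$,
$$\Phi_{N-2}(x)=c\sum_{x_1<\dots<x_{N-1}}\Delta(x_1,\dots,x_{N-1})\prod_j\sqrt{w(x_j)}\;\sum_{i=1}^{N-1}(-1)^{i-1}\epsilon(x-x_i).$$
The same expression with the inner sum replaced by $1$ equals $s_{N-2}$. The inner sum alternates over an odd number of monotone terms in $[-\frac12,\frac12]$, so $|\Phi_{N-2}|\le s_{N-2}/2$. Thus the coefficient of $\phi_{N-1}$ in (5.4) has modulus at most
$$\frac2{L-N+2}\sqrt{\frac{h_{N-1}}{h_{N-2}}}\;\frac{s_{N-2}}{\sqrt{h_{N-2}}}.$$
This stays bounded, by (5.5) and $u_n\sim\sqrt{2/(\pi n)}$. We conclude that $S(x+a,x+b)\to\mathcal S(b-a)$.

It remains to pass to points midway between sites. From (5.3),
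$$S(x'-\tfrac12,x')=S(x',x'),\qquad S(x,x')=\tfrac12\big[S(x-\tfrac12,x')+S(x+\tfrac12,x')\big].$$
Induction on $i\ge1$ gives, for $x'$ at bounded distance from $x$,
$$S\big(x'-i+\tfrac12,x'\big)\to\frac1\pi\int_0^{\pi\rho}\frac{\cos(i-\frac12)\theta}{\cos\frac12\theta}\,d\theta .$$

Formula (4.1) does not depend on the basis of the span of the $f_i$. In the basis $\sqrt w\,R_n$ we have $\varphi_n=-2\Phi_n$, and $\Omega$ consists of $2\times2$ blocks with upper entry $2r_m$. For $t$ midway between two sites, (4.1) therefore becomes
$$\mathbb E\,\sigma(t)\sigma(t+d)=1-2\sum_{t<x'<t+d}S(t,x').$$
Since $\sum_{i=1}^d\cos(i-\frac12)\theta=\sin d\theta/(2\sin\frac12\theta)$, the right side tends to $G(d)$ when $t-x$ is bounded. This settles case (b) and completes the proof of Result III.

The matrix (1.2) reproduces the positions of the walkers at time $M$ only. We do not know whether their whole history can be read off from a real symmetric matrix in a similar way.
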